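\documentclass[10pt,twoside,a4paper]{article}

\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\setlist{noitemsep}
\usepackage[algosection,algoruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Scheduling a group of heat pumps:\\ one small lossless battery absorbs the whole rounding error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a group of on/off heating systems with a common electricity supply. Every system has a lossless heat buffer, a known demand and a constant consumption while it runs. Minimizing the peak of the total consumption is NP-hard. Fink rounded the linear relaxation with an error of at most $E$ in every time interval, where $E$ is the largest consumption of one system in one interval, but these errors may add up over time. We prove that every relaxed solution can be rounded, in linear time and without violating any buffer, so that the \emph{accumulated} error always stays below $E$. Hence one lossless battery of capacity $2E$, which can be filled or emptied within one interval, lets the group reproduce the total consumption of any relaxed solution exactly. This holds for any number of systems, any mix of their sizes and any planning horizon. With this battery, four variants of peak shaving are solved in polynomial time with a value no worse than the optimum without it. No smaller capacity guarantees the relaxed optimum, even for two systems of equal consumption. Without a battery, the peak of the moving average over $k$ intervals is minimized with an error below $2E/k$. We also show that no constant bounds the accumulated error for two energy carriers.
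\end{abstract}

\section{Introduction}

A heat pump with a hot water buffer does not have to run at the moment when the heat is needed. A district with many heat pumps can use this freedom to flatten its electricity consumption or to follow the production of a local source. Planning would be easy if every pump could run at an arbitrary fraction of its power, since the possible plans would form a polytope. Many pumps can only be switched on and off, and they differ in size. This makes peak minimization NP-hard \cite{FinkHurink}.

Fink \cite{Fink} showed that little is lost in any single time interval. Every fractional plan can be replaced by an on/off plan which respects all buffers and whose total consumption differs in each interval by at most the consumption $E$ of the largest pump. This bounds the error in power, but not the error in energy. The on/off plan may consume too much in many consecutive intervals, so a store that compensates the difference may have to grow with the district.

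We ask how much storage is really needed to make a group of on/off devices look, from the grid, exactly like a group of continuously adjustable ones. The answer is $2E$, the electricity which the largest pump uses in two time intervals. It does not depend on the size of the group or on the length of the planning period, and the constant 2 is the best possible.

\subsection{Problem statement and results} \label{sec:statement}

We use the model and the notation of \cite{Fink} and add a battery. There are converters $\cC=\set{1,\dots,C}$ and time intervals $\cT=\set{1,\dots,T}$. The variable $x_{c,t}$ says whether converter $c$ runs in interval $t$. A running converter produces heat $H_c>0$ and consumes electricity $E_c\neq 0$, where a negative value means production. We put $E=\max_{c}|E_c|$. The heat demands $D_{c,t}$, the initial states $s_{c,1}$ of the buffers and the bounds $L_{c,t}$ and $U_{c,t}$ are given. For all $c\in\cC$ and $t\in\cT$ we require
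\begin{align}
& s_{c,t+1}=s_{c,t}+H_cx_{c,t}-D_{c,t}, \qquad L_{c,t+1}\le s_{c,t+1}\le U_{c,t+1}, \label{eq:buffer}\\
& x_{c,t}\in\set{0,1}. \label{eq:binary}
\end{align}
All other devices consume a given base load $F_t$. We write
$$\hat x_{c,t}=\sum_{i=1}^t x_{c,i} \qquad\text{and}\qquad \breve x_t=F_t+\sum_{c\in\cC}E_cx_{c,t},$$
and we use the same symbols for other matrices $y$ and $z$.

The group shares a battery of capacity $Q\ge0$. The battery has no losses, and its power is limited only by its capacity. Its charge after interval $t$ is a variable $b_t$, and the \emph{grid load} is $g_t$, where
\begin{equation}\label{eq:battery}
0\le b_t\le Q \quad (0\le t\le T), \qquad b_T\ge b_0, \qquad g_t=\breve x_t+b_t-b_{t-1} \quad (t\in\cT).
\end{equation}
The condition $b_T\ge b_0$ ensures that the battery is not a source of energy. We minimize one of the following objectives.
\begin{itemize}
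\item \emph{Maximal peak shaving:} $\max_t g_t$. Its special case $F=0$ is \emph{basic peak shaving}.
\item \emph{Absolute peak shaving:} $\max_t |g_t|$.
\item \emph{Fluctuation peak shaving:} $\max_t g_t-\min_t g_t$.
\end{itemize}
For $Q=0$, these are the four problems of \cite{Fink}. Let $m^O(Q)$ be the optimal value, and let $m^R(Q)\le m^O(Q)$ be the optimal value of the linear relaxation defined in Section \ref{sec:reformulation}. We prove the following.
\begin{enumerate}
\item Every relaxed solution can be rounded with $\mathcal{O}(CT)$ arithmetic operations so that all buffers are respected and the total electricity consumed up to any time changes by less than $E$ (Theorem~\ref{thm:round}).
\item Every grid load of the relaxation with capacity $Q$ is attained exactly by a binary solution with capacity $Q+2E$. In particular, $m^O(Q+2E)\le m^R(Q)$, and a solution of value $m^R(Q)$ is found in polynomial time (Theorem \ref{thm:battery}).
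\item If there is no battery and the objective is applied to moving averages over $k$ intervals, then the absolute error is below $2E/k$, or $4E/k$ for the fluctuation (Theorem \ref{thm:average}).
\item The constants in the first two statements cannot be decreased (Theorem \ref{thm:tight}). For two energy carriers, no constant bounds the accumulated error (Theorem \ref{thm:two}).
\end{enumerate}

\subsection{Approximation error} \label{sec:error}

Fink asked whether basic peak shaving with positive $E_c$ has a polynomial-time approximation scheme. Known results exclude this. A converter which must run exactly once in a given window is a job of size $E_c$ which must be assigned to one of several consecutive machines. This scheduling problem has no approximation scheme \cite{MaackJansen}, and even no ratio below $9/8$ \cite{MaackPukrop}, unless $\mathrm{P}=\mathrm{NP}$.

We therefore measure the error by the additional battery capacity which an algorithm needs in order to lose nothing in the objective. This is resource augmentation in the sense of \cite{KalyanasundaramPruhs}. Since the whole grid load is preserved, one bound serves every objective which depends only on the grid load.

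The guarantees of \cite{Fink} do not give a constant capacity. Take $C$ converters with $E_c=1$, where converter $c$ must run once between the intervals $c$ and $C+c$, and a relaxed solution which puts one half of this run at each end of the window. Running every converter as early as possible changes each interval by only $1/2$. Nevertheless, the accumulated error reaches $C/2$.

Our rounding may err by almost $2E$ in a single interval. Thus, for the original problems without a battery and without averaging, the bound of \cite{Fink} remains the better one.

\subsection{Motivation}

A large group of flexible devices is usually offered to a market or to a grid operator through a convex model of its total consumption \cite{Hao,Angeli,Arvis}. Whoever makes the offer must later deliver the chosen profile with real devices. In the model above, our result determines the worst-case storage needed for an exact delivery. For pumps of at most 3\,kW and intervals of 15 minutes, one ideal battery of 1.5\,kWh and 6\,kW is enough for a street as well as for a city.

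The accumulated error matters also when there is no battery. Meters record averages, and transformers are limited by their temperature, which reacts slowly to the load. In both cases the relevant peak is the peak of a smoothed consumption.

\subsection{Overview}

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:reformulation} introduces the relaxation. Section \ref{sec:idea} states the rounding theorem and derives the algorithms from it. The theorem is proved in three steps: Section \ref{sec:structure} reduces each converter to two states, Section \ref{sec:order} orders the converters, and Section \ref{sec:rules} decides how many of them run. Section \ref{sec:lower} contains the lower bounds, and Section \ref{sec:conclusion} lists open problems. A table of symbols is in the Appendix.

\section{Related works and applications} \label{sec:related}

The closest result is the rounding theorem of Fink \cite{Fink}. Its algorithm takes time $\mathcal{O}(C^2T^2)$ and, like the method of Lenstra, Shmoys and Tardos \cite{LST}, rounds a forest of fractional values. Vujanic et al.\ \cite{Vujanic} treat general discrete devices with a safety margin proportional to the rank of the coupling constraints. Bernstein, Bouman and Le Boudec \cite{Bernstein} bound the accumulated error of each device separately. Summing such bounds gives a bound which grows with the group.

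If all $E_c$ are equal, then a rounding with accumulated error below $E$ is known to exist, since it follows from Knuth's two-way rounding \cite{Knuth}. Applying this to each size of converters separately bounds the error by the sum of all distinct sizes. The argument relies on the integrality of network flows, which is lost when different sizes are mixed.

Baruah, Cohen, Plaxton and Varvel \cite{Baruah} proved that periodic tasks on identical processors have a \emph{proportionally fair} schedule. This is the case of Theorem \ref{thm:round} in which $E_c=1$ and the rates $y_{c,t}$ are constant in time and have an integer sum. The accumulated error is then an integer of absolute value below one, so it is zero. Our priority order in Section \ref{sec:order} is essentially the lexicographic order of their algorithm PF. For different sizes, the required total cannot be met exactly. The new ingredients are the rule which decides on which side it is missed and the invariant which shows that these misses do not add up. In the language of real-time systems, we obtain proportional fairness for tasks which occupy different numbers of processors, with a bounded accumulated deviation of the processor usage. Fair queueing \cite{BennettZhang} also handles different sizes, but it serves one flow at a time and has no counterpart of the constraint $x_{c,t}\le1$.

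Weighted roundings with small prefix errors are also studied in discrepancy theory. Liu and Reis \cite{LiuReis} extended the chairman assignment theorem of Tijdeman \cite{Tijdeman} to weighted time steps. There, one row is chosen in each step and every row has its own error. Here, the weights belong to the rows, any number of rows may be chosen, and the errors of all rows are added. For unsplittable flows, an error of one largest demand can be achieved on one side \cite{DGG}. Morell and Skutella \cite{MorellSkutella} conjectured the same for both sides at once, which was disproved by B\'erczi, Liu, Reis and Tarnawski \cite{Berczi}. So a two-sided bound for equal weights need not survive when the weights differ. In our problem it survives with the same constant.

\section{Reformulation of the problem} \label{sec:reformulation}

As in \cite{FinkHurink,Fink}, the states of the buffers can be eliminated. Put
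$$A_{c,t}=\ceil{\frac{L_{c,t+1}-s_{c,1}+\sum_{i\le t}D_{c,i}}{H_c}}, \qquad
B_{c,t}=\floor{\frac{U_{c,t+1}-s_{c,1}+\sum_{i\le t}D_{c,i}}{H_c}}.$$
Since $s_{c,t+1}=s_{c,1}+H_c\hat x_{c,t}-\sum_{i\le t}D_{c,i}$, a binary matrix $x$ satisfies \eqref{eq:buffer} if and only if
\begin{equation}\label{eq:sum}
A_{c,t}\le\hat x_{c,t}\le B_{c,t} \qquad\text{for } c\in\cC,\ t\in\cT.
\end{equation}
A \emph{relaxed solution} is a matrix in $[0,1]^{\cC\times\cT}$ which satisfies \eqref{eq:sum}, and a \emph{binary solution} also satisfies \eqref{eq:binary}. The value $m^R(Q)$ is the minimum of the objective over relaxed solutions and charges satisfying \eqref{eq:battery}. For rational data it is found by linear programming in polynomial time. We assume that a relaxed solution exists, as otherwise there is no binary one.

The \emph{corridor} of a matrix $y\in[0,1]^{\cC\times\cT}$ is the set of all $z\in[0,1]^{\cC\times\cT}$ with
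\begin{equation}\label{eq:corridor}
\floor{\hat y_{c,t}}\le\hat z_{c,t}\le\ceil{\hat y_{c,t}} \qquad\text{for } c\in\cC,\ t\in\cT.
\end{equation}
The bounds in \eqref{eq:sum} are integers, so the corridor of a relaxed solution contains only relaxed solutions.

For the purpose of rounding, all $E_c$ may be assumed positive. If $E_c<0$, replace every entry $a$ in row $c$ of all matrices by $1-a$, add $E_c$ to every $F_t$, and then replace $E_c$ by $-E_c$. This preserves the total loads. It turns $\hat y_{c,t}$ into $t-\hat y_{c,t}$, and likewise for the other matrices, so it also preserves \eqref{eq:corridor}.

\section{Ideas of our algorithms} \label{sec:idea}

Our algorithms solve the relaxation and round its solution $y$ by the following theorem with $z=y$. The more general form has the same proof and is useful for control in real time.

\begin{theorem}\label{thm:round}
Let $y\in[0,1]^{\cC\times\cT}$ and let $z$ belong to the corridor of $y$. There is a binary matrix $x$ in the corridor of $y$ whose accumulated errors $e_t=\sum_{i=1}^t(\breve x_i-\breve z_i)$ satisfy
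$$|e_t|<E \quad\text{for every } t\in\cT, \qquad\text{and}\qquad e_T\le0.$$
It can be found with $\mathcal{O}(CT)$ arithmetic operations. The decisions for interval $t$ depend on $z$ only through the totals $\sum_c E_cz_{c,i}$ for $i\le t$.
\end{theorem}

The proof passes through the planning period twice. A backward pass sorts the converters in every interval by urgency. A forward pass runs the most urgent converters until the accumulated consumption is about to cross its required value. One converter is then left in doubt. The main point is that the decision about it does not depend on which choice gives the smaller error. We take the choice which the converter can undo in the next interval.

We first derive the consequences.

\begin{theorem}\label{thm:battery}
Let $Q\ge0$. For every relaxed solution with a battery of capacity $Q$, there is a binary solution with a battery of capacity $Q+2E$ which has the same grid load in every interval. Consequently, for each of the four peak shaving problems, one can find in polynomial time
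\begin{enumerate}[label=(\alph*)]
\item a binary solution for capacity $Q+2E$ of value $m^R(Q)\le m^O(Q)$, and
\item if $Q\ge2E$, a binary solution for capacity $Q$ of value at most $m^R(Q)+\frac{2E}{Q}\left(m^R(0)-m^R(Q)\right)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $y$ be the relaxed solution and let $b_0,\dots,b_T$ be its charges. Apply Theorem \ref{thm:round} with $z=y$. The matrix $x$ lies in the corridor of $y$, so it is a binary solution. Put $e_0=0$ and $b'_t=b_t+E-e_t$. Then $0\le b'_t\le Q+2E$ and $b'_T-b'_0=b_T-b_0-e_T\ge0$. Furthermore,
$$\breve x_t+b'_t-b'_{t-1}=\breve x_t-(e_t-e_{t-1})+b_t-b_{t-1}=\breve y_t+b_t-b_{t-1}.$$
This proves the first statement, and (a) follows by taking an optimal relaxed solution.

For (b), apply (a) with capacity $Q-2E$. The combination of optimal relaxed solutions for the capacities $0$ and $Q$ with coefficients $2E/Q$ and $1-2E/Q$ is feasible for capacity $Q-2E$. The objectives are convex, so $m^R(Q-2E)$ is at most the stated value.
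\end{proof}

The additional capacity can be a separate battery with charge $E-e_t$. It starts half full and ends at least half full.

\begin{theorem}\label{thm:average}
Let $Q=0$ and $1\le k\le T$, and apply the objectives to the averages $\frac1k\sum_{i=t-k+1}^{t}g_i$ for $k\le t\le T$ in place of $g_t$. There is a polynomial-time algorithm with absolute error less than $2E/k$ for the basic, maximal and absolute problems, and less than $4E/k$ for the fluctuation problem.
\end{theorem}
\begin{proof}
The relaxation is again a linear program. Round its optimal solution by Theorem \ref{thm:round}. The average which ends at $t$ changes by $(e_t-e_{t-k})/k$, and the absolute value of this number is less than $2E/k$.
\end{proof}

The last sentence of Theorem \ref{thm:round} allows the required consumption to be announced one interval at a time. It is followed with an accumulated error below $E$ whenever, in hindsight, some fractional plan in the corridor produces it. That plan need not be known. If the buffers are so small that $B_{c,t}-A_{c,t}\le1$ for all $c$ and $t$, then a single corridor contains all relaxed solutions. Indeed, the prefix sums are subject to difference constraints with integer bounds. So there are an earliest and a latest solution, both are binary, and we can take their average as $y$.

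\section{Structure of the corridor} \label{sec:structure}

In Sections \ref{sec:structure}--\ref{sec:rules} we fix $y$ and $z$ as in Theorem \ref{thm:round} and assume that $E_c>0$ for all $c$. For $0\le t\le T$, let
$$N_t=\set{c\in\cC:\hat y_{c,t}\notin\Z} \qquad\text{and}\qquad n_t=|N_t|.$$
These are the converters for which the corridor allows two different numbers of runs up to time $t$. Note that $N_0=\emptyset$. For $t\in\cT$, let $d_{c,t}=\floor{\hat y_{c,t}}-\floor{\hat y_{c,t-1}}\in\set{0,1}$. We split $N_{t-1}\cap N_t$ into the \emph{rising} and the \emph{sinking} converters,
$$R_t=\set{c\in N_{t-1}\cap N_t: d_{c,t}=0}, \qquad S_t=\set{c\in N_{t-1}\cap N_t: d_{c,t}=1}.$$
We describe a matrix in the corridor by its \emph{lead} over the lower boundary. The lead of $z$ is $v_{c,t}=\hat z_{c,t}-\floor{\hat y_{c,t}}$. It belongs to $[0,1]$, and it is zero for $c\notin N_t$.

\begin{lemma}\label{lem:lead}
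\begin{enumerate}[label=(\roman*)]
\item We have $v_{c,t}\ge v_{c,t-1}$ for $c\in R_t$, and $v_{c,t}\le v_{c,t-1}$ for $c\in S_t$.
\item Let $u_{c,t}\in\set{0,1}$ for $c\in\cC$ and $0\le t\le T$. Suppose that $u_{c,t}=0$ for $c\notin N_t$, that $u_{c,t}\ge u_{c,t-1}$ for $c\in R_t$, and that $u_{c,t}\le u_{c,t-1}$ for $c\in S_t$. Then
\begin{equation}\label{eq:x}
x_{c,t}=d_{c,t}+u_{c,t}-u_{c,t-1}
\end{equation}
defines a binary matrix in the corridor of $y$, and $e_t=\sum_{c\in N_t}E_c(u_{c,t}-v_{c,t})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from $z_{c,t}=d_{c,t}+v_{c,t}-v_{c,t-1}$ and $0\le z_{c,t}\le1$.

For (ii), we first check that $x_{c,t}\in\set{0,1}$. For $c\in R_t\cup S_t$, this follows from the assumed inequalities. If $c\in N_t\setminus N_{t-1}$, then $\hat y_{c,t-1}$ is an integer and $0<y_{c,t}<1$, so $d_{c,t}=0$ and $x_{c,t}=u_{c,t}$. If $c\in N_{t-1}\setminus N_t$, then $\hat y_{c,t}=\ceil{\hat y_{c,t-1}}$, so $d_{c,t}=1$ and $x_{c,t}=1-u_{c,t-1}$. In the remaining case, $x_{c,t}=d_{c,t}$.

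Summing \eqref{eq:x} gives $\hat x_{c,t}=\floor{\hat y_{c,t}}+u_{c,t}$. Hence $x$ lies in the corridor and $\hat x_{c,t}-\hat z_{c,t}=u_{c,t}-v_{c,t}$. Finally, $e_t=\sum_c E_c(\hat x_{c,t}-\hat z_{c,t})$.
\end{proof}

Thus every converter has at most two states, and in each interval at most one of the two changes between them is forbidden.

\section{Rounding order} \label{sec:order}

We arrange every set $N_t$ into a list $\pi_t$, going backwards in time. The list $\pi_T$ is arbitrary. The list $\pi_{t-1}$ consists of three consecutive parts:
\begin{enumerate}
\item the converters of $S_t$, in the order in which they appear in $\pi_t$,
\item the converters of $N_{t-1}\setminus N_t$, in any order,
\item the converters of $R_t$, in the order in which they appear in $\pi_t$.
\end{enumerate}
The length of the first part is the \emph{pivot} $p_{t-1}=|S_t|$, and we put $p_T=0$. For $0\le i\le n_t$, the \emph{head} $\pi_t^{\le i}$ is the set of the first $i$ converters of $\pi_t$, and the \emph{tail} $\pi_t^{>i}$ is the set of the other $n_t-i$ converters.

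\begin{lemma}\label{lem:order}
For every $t\in\cT$ and $0\le i\le n_t$, there are $i'\le p_{t-1}$ and $i''\ge p_{t-1}$ such that
$$\pi_t^{\le i}\cap S_t=\pi_{t-1}^{\le i'} \qquad\text{and}\qquad \pi_t^{>i}\cap R_t=\pi_{t-1}^{>i''}.$$
All lists can be constructed with $\mathcal{O}(CT)$ operations.
\end{lemma}
\begin{proof}
The set $S_t$ is ordered in the same way in both lists, so $\pi_t^{\le i}\cap S_t$ is an initial segment of the first part of $\pi_{t-1}$. Likewise, $\pi_t^{>i}\cap R_t$ is a final segment of the third part. Each list is obtained from the following one with $\mathcal{O}(C)$ operations.
\end{proof}

\section{Rounding rules} \label{sec:rules}

We choose the leads $u_{c,t}$ for $t=1,\dots,T$, starting from $u_{c,0}=0$. In interval $t$, we consider \emph{candidates} $u^0,\dots,u^{n_t}\in\set{0,1}^{N_t}$. The candidate $u^j$ gives the largest allowed lead to the first $j$ converters of $\pi_t$ and the smallest allowed lead to the others:
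\begin{equation}\label{eq:candidate}
u^j_c=\begin{cases}
u_{c,t-1} & \text{if } c\in\pi_t^{\le j}\cap S_t,\\
1 & \text{if } c\in\pi_t^{\le j}\setminus S_t,\\
u_{c,t-1} & \text{if } c\in\pi_t^{>j}\cap R_t,\\
0 & \text{if } c\in\pi_t^{>j}\setminus R_t.
\end{cases}
\end{equation}
Every candidate satisfies the inequalities required in Lemma \ref{lem:lead}(ii). Choosing $u^j$ gives the accumulated error
$$\varepsilon(j)=\sum_{c\in N_t}E_c(u^j_c-v_{c,t}).$$
The step from $u^{j-1}$ to $u^j$ affects only the $j$-th converter, whose lead grows by 0 or 1. Therefore
\begin{equation}\label{eq:step}
0\le\varepsilon(j)-\varepsilon(j-1)\le E \qquad\text{for } 1\le j\le n_t.
\end{equation}
Algorithm \ref{alg:rounding} starts at the pivot and moves towards zero error as far as it can without changing the sign of the error.

\begin{algorithm}[ht]
\caption{Rounding with a bounded accumulated error. \label{alg:rounding}}
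Construct the lists $\pi_t$ and the pivots $p_t$ of Section \ref{sec:order}.\;
$u_{c,0}:=0$ for all $c\in\cC$\;
\For{$t=1,\dots,T$}{
  Compute $\varepsilon(0),\dots,\varepsilon(n_t)$.\;
  \eIf{$\varepsilon(p_t)\ge0$}
    {$j:=$ the smallest index with $\varepsilon(j)\ge0$\;}
    {$j:=$ the largest index with $\varepsilon(j)\le0$\;}
  $u_{c,t}:=u^j_c$ for $c\in N_t$, and $u_{c,t}:=0$ for $c\notin N_t$\;
  $x_{c,t}:=d_{c,t}+u_{c,t}-u_{c,t-1}$ for all $c\in\cC$\;
}
\end{algorithm}

The analysis uses one invariant. We call a vector $w\in\set{0,1}^{N_t}$ \emph{balanced at $j$} in interval $t$ if
\begin{align}
\sum_{c\in\pi_t^{\le i}}E_c(w_c-v_{c,t})&\ge0 \qquad\text{for all } 0\le i\le j, \label{eq:head}\\
\sum_{c\in\pi_t^{>i}}E_c(w_c-v_{c,t})&\le0 \qquad\text{for all } j\le i\le n_t. \label{eq:tail}
\end{align}
In words, the urgent converters together are not behind $z$, and the least urgent ones together are not ahead of it. These inequalities contain no error term, which is why nothing accumulates. Let $u_t$ denote the vector $(u_{c,t})_{c\in N_t}$.

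\begin{lemma}\label{lem:candidates}
If $u_{t-1}$ is balanced at $p_{t-1}$ in interval $t-1$, then every candidate $u^j$ is balanced at $j$ in interval $t$. In particular, $\varepsilon(0)\le0\le\varepsilon(n_t)$.
\end{lemma}
\begin{proof}
Let $i\le j$ and $c\in\pi_t^{\le i}$. If $c\notin S_t$, then $u^j_c-v_{c,t}=1-v_{c,t}\ge0$. If $c\in S_t$, then $u^j_c=u_{c,t-1}$, and $v_{c,t}\le v_{c,t-1}$ by Lemma \ref{lem:lead}(i). Since all $E_c$ are positive,
$$\sum_{c\in\pi_t^{\le i}}E_c(u^j_c-v_{c,t})\ \ge\sum_{c\in\pi_t^{\le i}\cap S_t}E_c(u_{c,t-1}-v_{c,t-1}).$$
By Lemma \ref{lem:order}, the right-hand sum runs over a head $\pi_{t-1}^{\le i'}$ with $i'\le p_{t-1}$. It is non-negative by the assumption, which proves \eqref{eq:head}.

Now let $i\ge j$ and $c\in\pi_t^{>i}$. If $c\notin R_t$, then $u^j_c-v_{c,t}=-v_{c,t}\le0$. If $c\in R_t$, then $u^j_c=u_{c,t-1}$ and $v_{c,t}\ge v_{c,t-1}$. Hence
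$$\sum_{c\in\pi_t^{>i}}E_c(u^j_c-v_{c,t})\ \le\sum_{c\in\pi_t^{>i}\cap R_t}E_c(u_{c,t-1}-v_{c,t-1}).$$
This sum runs over a tail $\pi_{t-1}^{>i''}$ with $i''\ge p_{t-1}$, so it is non-positive. This proves \eqref{eq:tail}.

The last statement is \eqref{eq:tail} for $i=j=0$ and \eqref{eq:head} for $i=j=n_t$.
\end{proof}

\begin{lemma}\label{lem:invariant}
If $u_{t-1}$ is balanced at $p_{t-1}$ in interval $t-1$, then $u_t$ is balanced at $p_t$ in interval $t$, and $|e_t|<E$.
\end{lemma}
\begin{proof}
Let $j$ be the index chosen by the algorithm. Then $e_t=\varepsilon(j)$, and $u_t=u^j$ is balanced at $j$ by Lemma \ref{lem:candidates}. For every $i$, the sums in \eqref{eq:head} and \eqref{eq:tail} with $w=u_t$ add up to $e_t$.

Suppose that $\varepsilon(p_t)\ge0$. Then $j\le p_t$ and $e_t\ge0$. Inequality \eqref{eq:tail} holds for all $i\ge j$, and so for all $i\ge p_t$. Inequality \eqref{eq:head} holds for $i\le j$. It also holds for $i>j$, because its left-hand side is then $e_t$ minus a non-positive number. Thus $u_t$ is balanced at $p_t$. If $j=0$, then $e_t=0$, because $\varepsilon(0)\le0$. Otherwise $\varepsilon(j-1)<0$ by the choice of $j$, and \eqref{eq:step} gives $e_t<E$.

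Suppose that $\varepsilon(p_t)<0$. Then $j\ge p_t$ and $e_t\le0$. Inequality \eqref{eq:head} holds for all $i\le j$, and so for all $i\le p_t$. Inequality \eqref{eq:tail} holds for $i\ge j$. It also holds for $i<j$, because its left-hand side is then $e_t$ minus a non-negative number. Thus $u_t$ is balanced at $p_t$. If $j=n_t$, then $e_t=0$, because $\varepsilon(n_t)\ge0$. Otherwise $\varepsilon(j+1)>0$, and \eqref{eq:step} gives $e_t>-E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:round}]
By Section \ref{sec:reformulation}, we may assume that all $E_c$ are positive. By Lemma \ref{lem:lead}(ii), Algorithm \ref{alg:rounding} returns a binary matrix in the corridor of $y$. Since $N_0=\emptyset$, the vector $u_0$ is balanced at $p_0=0$. By Lemma \ref{lem:invariant} and induction, $u_t$ is balanced at $p_t$ and $|e_t|<E$ for every $t\in\cT$. As $p_T=0$, inequality \eqref{eq:tail} with $i=0$ gives $e_T\le0$.

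In interval $t$, the algorithm uses $z$ only through the number
$$\sum_{c\in N_t}E_cv_{c,t}=\sum_{i\le t}\sum_{c\in\cC}E_cz_{c,i}-\sum_{c\in\cC}E_c\floor{\hat y_{c,t}}.$$
Updating this number and computing $\varepsilon(0)$ take $\mathcal{O}(C)$ operations, and every further $\varepsilon(j)$ takes $\mathcal{O}(1)$. Together with Lemma \ref{lem:order}, this gives $\mathcal{O}(CT)$ operations in total.
\end{proof}

\section{Lower bounds} \label{sec:lower}

The first example shows that neither $E$ in Theorem \ref{thm:round} nor $2E$ in the first statement of Theorem \ref{thm:battery} can be replaced by a smaller multiple of $E$.

\begin{theorem}\label{thm:tight}
For every integer $k\ge2$, there is an instance with two converters, $E_1=E_2=1$, and a relaxed solution $y$ such that the accumulated errors of every binary solution with respect to $y$ satisfy
$$\max_t e_t-\min_t e_t\ge2-\frac2k.$$
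For both maximal and absolute peak shaving, this instance has $m^R(0)=0$, while $m^O(Q)>0$ for all $Q<2-2/k$.
\end{theorem}
\begin{proof}
The planning period consists of blocks $i=0,\dots,k-1$. Each block has $2k+1$ intervals, at positions $0,\dots,2k$. In block $i$, the matrix $y$ is given by the following table.
\begin{center}
\begin{tabular}{c|cccc}
position & $0$ & $1,3,\dots,2k-1$ & $2,4,\dots,2k-2$ & $2k$\\ \hline
converter 1 & $0$ & $1/k$ & $1$ & $0$\\
converter 2 & $i/k$ & $0$ & $1-1/k$ & $r_i$
\end{tabular}
\end{center}
Here $r_i\in[0,1)$ makes the sum of converter 2 over the block an integer. Let $H_c=1$, $D_{c,t}=y_{c,t}$ and $F_t=-y_{1,t}-y_{2,t}$. Both buffers have bounds $0$ and $2-2/k$ and start at $1-1/k$. All prefix sums of $y$ are multiples of $1/k$, so $A_{c,t}=\floor{\hat y_{c,t}}$ and $B_{c,t}=\ceil{\hat y_{c,t}}$.

Consider a binary solution and a block $i$. The prefix sums of $y$ for converter 1 are integers at positions $0$ and $2k-1$, and they differ by $k$. So converter 1 runs exactly $k$ times at positions $1,\dots,2k-1$. Only $k-1$ of these positions are even, so it runs in some interval $t_i$ at an odd position. Therefore
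$$e_{t_i}\ge e_{t_i-1}+1-\frac1k.$$
The entries of $y$ in all earlier blocks have an integer sum. In block $i$, position $0$ contributes $i/k$, and every odd position before $t_i$ together with its successor contributes $2$. Hence $e_{t_i-1}\in\Z-i/k$. The $k$ numbers $e_{t_i-1}$ are thus distinct multiples of $1/k$, and the largest exceeds the smallest by at least $1-1/k$. The displayed inequality, applied to the largest one, proves the first statement.

The total number of runs of each converter is fixed by \eqref{eq:sum}. So every relaxed or binary solution has $\sum_t g_t=b_T-b_0\ge0$, and both objectives are non-negative. Since $\breve y_t=0$ for all $t$, we get $m^R(0)=0$. A binary solution of value zero must have $g_t=0$ for all $t$. Then $b_t=b_0-e_t$, which requires $Q\ge2-2/k$.
\end{proof}

A microCHP consumes gas and produces electricity, so one may want to balance two energy carriers at once. Then $E_c$ and $e_t=\sum_c E_c(\hat x_{c,t}-\hat y_{c,t})$ are vectors in $\R^2$, and no stores of constant size suffice. The proof places the adversary of Spencer's balancing game \cite{Spencer} on a tree, an idea of Bansal et al.\ \cite{BansalTree}. We only add a duplication which makes the free choice of the running time useless.

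\begin{theorem}\label{thm:two}
For every $M>0$, there is an instance with unit vectors $E_c\in\R^2$ and a relaxed solution $y$ such that every binary solution has $\|e_t\|_2>M$ for some $t$.
\end{theorem}
\begin{proof}
Fix a finite set $W$ of unit vectors such that every $q\in\R^2$ with $\|q\|_2\le M$ satisfies $|q\cdot w|\le1/8$ for some $w\in W$. The instance $I_0$ has one interval and no converter. The instance $I_h$ is a sequence of blocks, one for each $w\in W$. The block of $w$ consists of a first interval, two copies of $I_{h-1}$ with their own converters, and a last interval. It has one new converter with vector $w$, which must run exactly once in the block and never outside it. The solution $y$ gives this converter $1/2$ in the first and in the last interval of the block.

Fix a binary solution of $I_n$, where $n>8M^2$. Say that a copy of $I_h$ has \emph{offset} $q$ if the converters which do not belong to it contribute exactly $q$ to $e_t$ for all its intervals $t$. The whole instance has offset $0$. In the last interval of a copy, its own converters contribute zero, so $e_t$ equals the offset. It suffices to find an offset longer than $M$.

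Let a copy of $I_h$ with $h\ge1$ have offset $q$ with $\|q\|_2\le M$, and choose $w\in W$ with $|q\cdot w|\le1/8$. The new converter of the block of $w$ runs only once, so it stays off during one of the two copies of $I_{h-1}$ in this block. Throughout that copy it contributes a constant, either $w/2$ or $-w/2$. The other converters of $I_h$ outside that copy contribute zero. So the copy has an offset $q'=q\pm w/2$, and
$$\|q'\|_2^2\ge\|q\|_2^2-\tfrac18+\tfrac14.$$
After at most $n$ such steps, the offset is longer than $M$.
\end{proof}

Finally, the real-time property in Theorem \ref{thm:round} does not extend from a corridor to all relaxed solutions. This is the same kind of obstacle as in online multiprocessor scheduling \cite{DertouzosMok}. Let $T=4$ and $E_c=1$. Take $n$ converters which must run exactly once, in one of the first two intervals, and $n$ converters which must run exactly twice, at any time. Both total consumptions $(n,0,n,n)$ and $(n,2n,0,0)$ are attainable, and they agree in the first interval. If $\beta$ converters of the second kind run in that interval, then $e_2\ge\beta$ for the first profile and $e_2\le\beta-n$ for the second. One of these errors has absolute value at least $n/2$.

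\section{Conclusion} \label{sec:conclusion}

In the model of Section \ref{sec:statement}, a group of on/off converters together with a lossless battery of capacity $2E$ can produce every load profile of its linear relaxation, and no smaller multiple of $E$ has this property. With this battery, every objective which depends only on the grid load can be optimized over the relaxation and then realized without any loss, using a linear number of additional operations.

The rounding can also be used for buffers which lose heat, if a margin is kept. Let $s_{c,t+1}=\alpha s_{c,t}+H_cx_{c,t}-D_{c,t}$ with $0\le\alpha\le1$, and put $\eta_t=\hat x_{c,t}-\hat y_{c,t}\in(-1,1)$. Summation by parts shows that replacing $y$ by $x$ changes $s_{c,t+1}$ by $H_c\bigl(\eta_t-(1-\alpha)\sum_{i<t}\alpha^{t-1-i}\eta_i\bigr)$. The absolute value of this change is less than $2H_c$.

We leave three questions open. First, Theorem \ref{thm:tight} compares with the relaxed optimum. We do not know whether a polynomial-time algorithm can reach the binary optimum $m^O(0)$ with a smaller battery. Second, we do not know whether a bounded accumulated error can be combined with the bound $E$ of \cite{Fink} for single intervals. Third, our algorithm may run a converter in an interval where $y_{c,t}=0$, so it does not handle arbitrary intervals in which individual converters are blocked. A constant bound in that model would imply that any intervals on a line with weights in $[0,1]$ can be signed so that the signed weight over every point is bounded by a constant.

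\section{Appendix}

The main symbols are collected below.
\medskip

\begin{tabular}{cl}
$\cC$, $\cT$ & sets of $C$ converters and $T$ time intervals\\
$E_c$, $H_c$ & electricity consumed and heat produced by one run of converter $c$\\
$E$ & $=\max_c|E_c|$\\
$D_{c,t}$, $F_t$ & heat demand and base load\\
$s_{c,t}$, $L_{c,t}$, $U_{c,t}$ & state of a buffer and its bounds\\
$A_{c,t}$, $B_{c,t}$ & integer bounds on the number of runs up to interval $t$\\
$Q$, $b_t$, $g_t$ & battery capacity, battery charge and grid load\\
$m^O(Q)$, $m^R(Q)$ & binary and relaxed optimum for capacity $Q$\\
$x$, $y$, $z$ & binary matrix, matrix defining the corridor, and matrix to be followed\\
$\hat x_{c,t}$, $\breve x_t$ & number of runs up to interval $t$, and total load in interval $t$\\
$e_t$ & accumulated error after interval $t$\\
$N_t$, $n_t$ & set and number of converters with $\hat y_{c,t}\notin\Z$\\
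$d_{c,t}$ & $=\floor{\hat y_{c,t}}-\floor{\hat y_{c,t-1}}$\\
$R_t$, $S_t$ & rising and sinking converters\\
$u_{c,t}$, $v_{c,t}$ & leads of $x$ and $z$ over $\floor{\hat y_{c,t}}$\\
$\pi_t$, $p_t$ & ordered list of $N_t$ and its pivot\\
$\pi_t^{\le i}$, $\pi_t^{>i}$ & head and tail of the list\\
$u^j$, $\varepsilon(j)$ & candidate leads and their accumulated error\\
\end{tabular}

\end{document}
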